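\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\ }
\newcommand{\pf}{\par\noindent\textbf{Proof:}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{How much can admission control increase congestion?\\
A sharp factor of three for a single server with impatient customers and independent service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers balk at long waits, turning some of them away can leave a queue more congested. Independence between customers' types and service requirements is known to exclude this during the initial busy period. We determine how large the effect can be over an unlimited horizon.

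We consider a single server whose customers become less willing to join as the workload grows. Service requirements are IID with a finite second moment, independent of arrivals and types, and unknown at the moment of admission. For every arrival process and every admission policy, we prove that the long-run mean workload is at most three times its uncontrolled value. The proof couples the two systems afresh in each busy period, and it also gives bounds on delays and on workload tails.

The factor three cannot be improved, even for renewal arrivals or periodic Poisson arrivals. No finite factor exists if the independence of types and service requirements, or the monotonicity of joining, is dropped. In contrast, in a stable M/G/1 queue with independent patience times, no non-anticipating policy increases the long-run workload distribution.
\end{abstract}

\section{Introduction}

Operators of service systems restrict access in order to keep delays short. If every admitted customer joins, this is certain to work, because removing an arrival can only remove work. The matter is different when customers look at the congestion before they commit. A rejection lowers the workload, the lower workload attracts a customer who would otherwise have balked, and the system may end up fuller than it would have been without any intervention.

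Jacobovic and Stiebel \cite{JS} made this feedback precise. They gave examples, with service requirements that depend on patience, in which admission control raises the expected workload. They also proved that if types and service requirements are independent, then the controlled workload is stochastically smaller until it first reaches zero.

An operator, however, runs the system through many busy periods. Each time the controlled queue restarts, the uncontrolled server may be in the middle of a service, and the comparison in \cite{JS} no longer applies. This leads to the following question:
\begin{quote}\centering
\emph{Over the whole life of a queue, how much damage can admission control do?}
\end{quote}

We answer it for a single server and impatient customers, that is, customers who join at any lower workload if they join at a higher one. Service requirements are IID, independent of arrivals and types, and hidden from the dispatcher until the customer has joined. Nothing is assumed about the distribution of arrivals and types, and the dispatcher may know all of them in advance.

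It turns out that independence does not make admission control safe. Even with renewal arrivals, constant service times and constant patience, a simple stationary policy can multiply the mean workload by a factor arbitrarily close to three. Our main theorem says that nothing worse can happen:
\begin{quote}\centering
\emph{In this model, for any service distribution with a finite second moment, admission control can at most triple the mean workload.}
\end{quote}

\subsection{Contributions}

Let $S$ be a generic service requirement and put $c\equiv\E S^2/\E S$. In the model just described, we prove the following.
\begin{itemize}
\item If $c<\infty$, control multiplies the long-run mean workload by at most $3$. The same holds for the expected cost of clearing all the work accepted up to any given time (Theorem~\ref{thm:main}).
\item The constant $3$ is best possible, both for periodic Poisson arrivals and for renewal arrivals (Theorems~\ref{thm:periodic} and~\ref{thm:renewal}). It becomes infinite if service may depend on patience, or if joining is not monotone (Proposition~\ref{prop:infinite}).
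\item If $\E S<\infty$, stochastic dominance holds at every time up to a shift and a factor which depend only on the service distribution (Theorem~\ref{thm:approx}). Thus tightness and bounded moments of the workload survive every policy.
\item For homogeneous Poisson arrivals, IID patience times and a finite mean busy period, the long-run workload distribution under any non-anticipating policy is dominated by the uncontrolled one (Theorem~\ref{thm:poisson}).
\end{itemize}

\subsection{Related literature}

Since Naor \cite{Naor}, most work on admission control has sought good policies for a given objective. We ask instead what can be guaranteed for all policies at once.

The closest result is Theorem~3 of Jacobovic and Stiebel \cite{JS}, whose model we follow. It allows arbitrary joining rules, but is confined to the initial busy period. Bodas and Jacobovic \cite{BJ} bound additive functionals of a busy period under time-varying Poisson arrivals by those under a larger constant rate, allowing dependence between service and patience. Their bounds rely on the homogeneous Poisson input of the dominating queue, and concern totals over a busy period or a cycle.

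Other monotonicity results for queues with losses or impatience are due to Sonderman \cite{Sonderman}, Bhattacharya and Ephremides \cite{BE}, and Jouini and Dallery \cite{JD}. Assigning service times in the order in which customers are served is a standard device in such comparisons, and it underlies the coupling in \cite{JS}. Our Lemma~\ref{lem:step} is a version of that argument. Goldberg, Mukherjee and Li \cite[Section~1.6]{GML} point to the failure of monotonicity in the arrivals as an obstacle to comparison methods for queues with abandonment. They overcome it for the $\mathrm{M}/\mathrm{H}_2/n+\mathrm{M}$ queue when the abandonment rate is below both service rates. For one server, our results bound this failure without parametric assumptions.

The quantity $c$ is Lorden's bound \cite{Lorden} on the mean overshoot of a renewal process. We cannot apply that bound directly, since here the renewals are separated by idle periods which depend on the past. Lemma~\ref{lem:key} takes its place.

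\subsection{Structure of the paper}

Section~\ref{sec:model} describes the model. Section~\ref{sec:measures} defines the congestion measures and explains how control can do lasting harm. Section~\ref{sec:examples} contains the counterexamples. Section~\ref{sec:results} states the upper bounds and treats Poisson arrivals. Section~\ref{sec:proof} constructs the coupling and proves the upper bounds. Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

\subsection{Baseline model: no admission control}

Customers arrive at epochs $0\le T_1\le T_2\le\cdots$, finitely many in each bounded interval. Simultaneous arrivals are handled in the order of their indices. Customer $n$ has a type $Y_n$. On seeing workload $w$, this customer is willing to join if and only if $\Phi(Y_n,w)=1$, where $\Phi$ is a measurable $\{0,1\}$-valued function. The dispatcher will also have randomization variables $Z_n$. We call $(T_n,Y_n,Z_n)_{n\ge1}$ the \emph{environment}. Its distribution is arbitrary.

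A customer who joins is called a \emph{job}. One server processes the jobs at unit rate in order of arrival, starting from a deterministic workload $x\ge0$. We make two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The service requirements are IID copies of a positive random variable $S$ with $\mu\equiv\E S<\infty$, and are independent of the environment.
\item[\textbf{(A2)}] For every $y$, the function $w\mapsto\Phi(y,w)$ is nonincreasing.
\end{itemize}
The standard example is $\Phi(y,w)=\mathbf 1\{w\le y\}$, where $y\in[0,\infty]$ is a \emph{patience time}.

No decision about a customer will involve that customer's own service requirement. We may therefore hand out the requirements in order of joining, and we write $S_k$ for that of the $k$-th job. Let $n_k$ be the customer index of this job, $b_k$ the time its service begins and $d_k$ its departure time. With $n_0=0$ and $d_0=x$,
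\begin{equation}\label{eq:recursion}
\begin{gathered}
n_k=\min\bigl\{n>n_{k-1}:\Phi\bigl(Y_n,(d_{k-1}-T_n)^+\bigr)=1\bigr\},\\
b_k=\max(d_{k-1},T_{n_k}),\qquad d_k=b_k+S_k .
\end{gathered}
\end{equation}
If there is no $k$-th job, these quantities are infinite. The \emph{delay} of job $k$ is $D_k\equiv b_k-T_{n_k}$. If $N_t$ is the number of jobs that have arrived by time $t$, the \emph{workload} is $W_t\equiv(d_{N_t}-t)^+$.

\subsection{Admission-controlled model}

The controlled system has the same environment, joining rule, service distribution and initial workload. A customer joins it if and only if he is both willing and admitted. By an \emph{admission policy} we mean any rule of the following kind.
\begin{itemize}
\item[\textbf{(A3)}] The decision to admit customer $n$ is a measurable function of the entire environment and of the service requirements of the earlier customers who joined.
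\end{itemize}
Quantities in the controlled system carry a hat. They satisfy \eqref{eq:recursion} with the minimum restricted to admitted customers. In both systems, the customer index and starting time of a job are determined by the environment and the service requirements of the preceding jobs.

\begin{remark}\normalfont
Assumption \textbf{(A3)} covers the policies of \cite{JS}, which use the past workload and a randomization. It also covers thinning the arrivals, limiting the waiting room, and shortening patience times.
\end{remark}

\section{Measuring the effect of admission control}\label{sec:measures}

\subsection{Two measures of congestion}

\begin{definition}
The long-run mean workload and the clearing cost at time $t$ are
\[
\mathcal W\equiv\limsup_{t\to\infty}\frac1t\int_0^t\E W_s\,\mathrm ds,
\qquad
C_t\equiv\int_0^tW_s\,\mathrm ds+\frac12W_t^2 .
\]
Their controlled counterparts are $\hat{\mathcal W}$ and $\hat C_t$.
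\end{definition}
Thus $C_t$ is the total area under the workload if arrivals stop at time $t$. Splitting this area by jobs, as in Brumelle \cite{Brumelle}, gives
\begin{equation}\label{eq:area}
C_t=\frac{x^2}2+\sum_{k\le N_t}\Bigl(D_kS_k+\frac{S_k^2}2\Bigr).
\end{equation}

\subsection{Sharing service requirements}

The following pathwise observation holds however the two service sequences are related.

\begin{lemma}\label{lem:step}
If $n_{k-1}<\hat n_j<\infty$ and $d_{k-1}\le\hat b_j$, then $n_k\le\hat n_j$ and $b_k\le\hat b_j$. If also $S_k=\hat S_j$ and $\hat n_{j+1}<\infty$, then the hypotheses hold for $(k+1,j+1)$.
\end{lemma}
\pf Customer $n=\hat n_j$ is willing to join at workload $\hat b_j-T_n$, which is at least $(d_{k-1}-T_n)^+$. By \textbf{(A2)} and \eqref{eq:recursion}, $n_k\le n$, and so $b_k\le\max(d_{k-1},T_n)\le\hat b_j$. If $S_k=\hat S_j$, then $d_k\le\hat d_j\le\hat b_{j+1}$, and $n_k\le\hat n_j<\hat n_{j+1}$.\done

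Starting from $k=j=1$, we find that
\begin{equation}\label{eq:count}
\hat N_t\le N_t\quad\text{for all }t\ge0,\qquad\text{if }S_k=\hat S_k\text{ for all }k.
\end{equation}
In particular, $\E\hat N_t\le\E N_t$. By \eqref{eq:area}, any harm done by control must come from the delays.

\subsection{How a rejection can have a lasting effect}\label{subsec:idea}

Let $x=0$, let all service requirements be $1$, and let all patience times be $1-\delta$ for a small $\delta>0$. Suppose that customers arrive at
\[
0,\quad\delta,\quad1-\delta,\quad1,\quad2,\quad3,\quad\ldots
\]
Without control, the first two customers join and the next two balk. Every later customer arrives just as the server becomes free, so $\mathcal W=1/2$. If the first two customers are rejected, the third starts service at $1-\delta$, and every later customer joins and waits $1-\delta$. Hence $\hat{\mathcal W}=3/2-\delta$. Two rejections have put the server permanently out of phase with the arrivals.

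\section{Counterexamples}\label{sec:examples}

We now show that this mechanism operates at full strength in two standard regenerative models. In both, $x=0$, $S\equiv1$, and every patience time equals $1-\delta$. Consequently the workload never exceeds $2$, and a job with delay $w$ contributes $w+1/2$ to the area \eqref{eq:area}.

\subsection{Counterexample 1: periodic Poisson arrivals}

\begin{theorem}\label{thm:periodic}
For every $\kappa<3$ there are $\delta>0$, a Poisson arrival process with bounded periodic intensity, and a policy which rejects exactly the arrivals in a fixed part of each period, such that $\hat{\mathcal W}>\kappa\mathcal W$.
\end{theorem}
\pf Fix $\delta<1/8$ and an integer $h\ge2$. The period is $h+3$. In the first period the intensity equals $\lambda$ on the windows
\[
[a,a+\delta/2],\qquad a\in\{0,\ 2\delta,\ 1-2\delta,\ 1,\ 2,\ \ldots,\ h\},
\]
and is zero elsewhere. The policy rejects the arrivals in $[0,1/2)$. Both systems are empty at the end of each period, so it suffices to compare the expected areas over one period. These areas are bounded uniformly in $\lambda$, and as $\lambda\to\infty$ the probability that every window contains an arrival tends to one. We work on that event. At most one customer joins in each window, since afterwards the workload stays at least $1-\delta/2$ until the window ends.

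\step{Step 1: Uncontrolled system.}
One customer joins in each of the first two windows, and the second of them departs in $[2,2+\delta/2]$. Everyone in the next two windows balks. Inductively, for $a=2,\ldots,h$, the first customer in window $a$ joins and starts service within that window. The area is at most $(h+1)/2+1+h\delta/2$.

\step{Step 2: Controlled system.}
The first job starts at $1-2\delta+u$ for some $u\in[0,\delta/2]$. Inductively, for $a=1,\ldots,h$, the first customer in window $a$ can start at $a+1-2\delta+u$. The delay lies in $[1-3\delta,1-\delta]$, so this customer joins. The area is at least $h(3/2-3\delta)$.

\step{Step 3: Choice of parameters.}
We obtain
\[
\liminf_{\lambda\to\infty}\frac{\hat{\mathcal W}}{\mathcal W}\ge\frac{h(3-6\delta)}{h+3+h\delta},
\]
which tends to $3$ as $h\to\infty$ and $\delta\downarrow0$.\done

\subsection{Counterexample 2: renewal arrivals}

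\begin{theorem}\label{thm:renewal}
Consider the policy which rejects a customer if and only if the observed workload lies in $(0,1/2)$. For every $\kappa<3$ there are $\delta>0$ and a renewal arrival process such that $\hat{\mathcal W}>\kappa\mathcal W$.
\end{theorem}
\pf Fix a small $q>0$ and put $p=q^{5/2}$. An interarrival time equals $1$ with probability $1-\varepsilon$. Otherwise it is \emph{exceptional}, and equals $\delta$, $1-\delta^2$ or $3$ with conditional probabilities $q$, $1-q-p$ and $p$.

\step{Step 1: Reduction to four states.}
Both systems regenerate after an interarrival time of $3$. A cycle consists of $R$ runs of unit interarrival times, each followed by an exceptional one, where $R$ is geometric with mean $1/p$. The run lengths are IID geometric with mean $(1-\varepsilon)/\varepsilon$ and are independent of the exceptional values. Suppose that $R\delta<1/4$ and that every run has length at least $2$.

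If a customer sees workload $w$, then one time unit later the next customer sees $w$ if the former joined, and $(w-1)^+$ otherwise. Hence, in either system, from the third customer of a run onward everybody joins with a common delay $w$. We label the run
\[
\begin{array}{ll}
\mathsf a\ \text{ if }w=0,&\mathsf b\ \text{ if }w=j\delta^2\text{ with }1\le j<R,\\
\mathsf c\ \text{ if }w=1-\delta,\quad&\mathsf d\ \text{ if }w=1-i\delta+j\delta^2\text{ with }2\le i\le R,\ 0\le j<R.
\end{array}
\]
In state $\mathsf b$ we have $0<w<\delta/4$, and in state $\mathsf d$ we have $3/4<w<1-\delta-\delta^2$. The first run has label $\mathsf a$.

After an interarrival time $\delta$, the customer sees $w+1-\delta$ and joins only if $w=0$. Otherwise the next customer sees $(w-\delta)^+$. After an interarrival time $1-\delta^2$, the customer sees $w+\delta^2$. In state $\mathsf c$ this customer balks and the next one finds the system empty. The uncontrolled transitions are therefore
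\[
\begin{array}{c|cccc}
&\mathsf a&\mathsf b&\mathsf c&\mathsf d\\\hline
\delta&\mathsf c&\mathsf a&\mathsf d&\mathsf d\\
1-\delta^2&\mathsf b&\mathsf b&\mathsf a&\mathsf d
\end{array}
\]
The controlled transitions are the same, except that a rejection turns each move to $\mathsf b$ into a move to $\mathsf a$.

\step{Step 2: Visit counts.}
Let $v_{\mathsf a},\ldots,v_{\mathsf d}$ be the expected numbers of visits per cycle in the Markov chain with these transitions. In both systems $v_{\mathsf c}=qv_{\mathsf a}$ and $v_{\mathsf d}=qv_{\mathsf c}+(1-p)v_{\mathsf d}$, so $v_{\mathsf d}=q^{-1/2}v_{\mathsf a}$. With control, $v_{\mathsf b}=0$. Without control, $v_{\mathsf b}=(1-q-p)(v_{\mathsf a}+v_{\mathsf b})$, so $v_{\mathsf b}\sim q^{-1}v_{\mathsf a}$ as $q\downarrow0$.

\step{Step 3: Choice of parameters.}
Let $\varepsilon,\delta\downarrow0$ with $q$ fixed. The event excluded in Step~1 has vanishing probability. Its contribution is negligible, because the workload is bounded and $\varepsilon$ times the cycle length has a bounded second moment. By the renewal-reward theorem, the mean workload of each system tends to
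\[
\frac12+\frac{v_{\mathsf c}+v_{\mathsf d}}{v_{\mathsf a}+v_{\mathsf b}+v_{\mathsf c}+v_{\mathsf d}} .
\]
As $q\downarrow0$, this tends to $1/2$ without control and to $3/2$ with control.\done

\subsection{Unbounded harm outside the model}

\begin{proposition}\label{prop:infinite}
The ratio $\hat{\mathcal W}/\mathcal W$ can be arbitrarily large if service requirements may depend on patience times, even with homogeneous Poisson arrivals. It can also be arbitrarily large if \textbf{(A2)} is dropped.
\end{proposition}
\pf Let customers with service $1$ and patience $1$ arrive at Poisson rate $\lambda$. Independently, let customers with service $\lambda$ and patience $0$ arrive at Poisson rate $1$. Without control, the system can be empty at a time $t\ge1$ only if no customer of the first kind arrived in $(t-1,t]$. Long jobs thus join at rate at most $e^{-\lambda}$, and only they lift the workload above $2$. Hence $\mathcal W\le2+e^{-\lambda}\lambda^2/2<3$. If customers are admitted only to an empty system, a cycle has mean area $\lambda/2$ and mean length $(1+2\lambda)/(1+\lambda)<2$. Hence $\hat{\mathcal W}>\lambda/4$.

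For the second claim, let $x=0$ and $S\equiv1$, and let customers join exactly when the workload is an integer. One customer arrives at time $0$ and $h$ customers arrive at time $1/2$, and this repeats with period $h+1$. The area per period is $1/2$ without control, and $h^2/2$ if the first customer of each period is rejected.\done

\section{Bounds under independence}\label{sec:results}

From now on \textbf{(A1)}--\textbf{(A3)} are in force. Recall that $c=\E S^2/\mu$.

\subsection{The main result}

\begin{theorem}\label{thm:main}
Suppose that $\E S^2<\infty$. For every environment, every initial workload and every admission policy,
\[
\E\hat C_t\le3\,\E C_t\quad\text{for all }t\ge0,
\qquad\text{and}\qquad
\hat{\mathcal W}\le3\,\mathcal W .
\]
In neither inequality can $3$ be replaced by a smaller universal constant.
\end{theorem}

No stability condition is needed. Theorem~\ref{thm:main} rests on the first part of the next result.

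\begin{theorem}\label{thm:approx}
For every environment, initial workload, admission policy and $t\ge0$, the following hold.
\begin{itemize}
\item[(a)] If $\E S^2<\infty$, then
\[
\E\sum_{j\le\hat N_t}(\hat D_j-c)^+\le e\,\E\sum_{k\le N_t}D_k
\qquad\text{and}\qquad
\E(\hat W_t-c)^+\le e\,\E W_t .
\]
\item[(b)] If $\P(S\le r)>0$, then for all $y\ge0$,
\[
\P(\hat W_t>y+r)\le e^{\eta(r)}\,\P(W_t>y),
\qquad
\eta(r)\equiv\frac{\E[S;S>r]}{\E[S;S\le r]} .
\]
\end{itemize}
\end{theorem}

Part (a) explains the constant. By \eqref{eq:area}, a job costs $\mu c/2$ on average during its own service. An extra delay of $c$ adds $\mu c$, which triples that amount. The rest of the delay cost is multiplied by at most $e$, and $e<3$. Both theorems are proved in Section~\ref{sec:proof}.

\subsection{Stability, moments and heavy congestion}

Part (b) needs only a finite mean service time, and its constants do not depend on $t$. Hence, if $(W_t)_{t\ge0}$ is tight, then so is $(\hat W_t)_{t\ge0}$, whatever the arrivals and the policy. Integrating the tail bound shows that, for each $a>0$, the properties $\sup_t\E W_t^a<\infty$ and $\sup_t\E e^{aW_t}<\infty$ also pass to $\hat W$.

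If $c<r<\infty$, then $\E[S;S>r]\le\mu c/r$, so $\eta(r)\le c/(r-c)$. When $w\equiv\E W_t\in(0,\infty)$, the choice $r=c+\sqrt{cw}$ gives
\[
\E\hat W_t\le c+\sqrt{cw}+w\,e^{\sqrt{c/w}} .
\]
The right side is $(1+o(1))w$ as $w/c\to\infty$. The relative harm of control therefore vanishes in heavily congested systems.

\subsection{Homogeneous Poisson arrivals}

Theorems~\ref{thm:periodic} and~\ref{thm:renewal} have no analogue for homogeneous Poisson arrivals. Call a policy \emph{non-anticipating} if its decision on customer $n$ uses the environment only through $(T_i,Y_i,Z_i)_{i\le n}$.

\begin{theorem}\label{thm:poisson}
Let $x=0$ and $\Phi(y,w)=\mathbf 1\{w\le y\}$. Let the arrivals be Poisson with rate $\lambda$, with IID marks $(Y_n,Z_n)$ independent of the arrival epochs. Assume that the uncontrolled busy period has a finite mean, and let $W_\infty$ have the stationary distribution of $W$. Then for every non-anticipating policy and every nondecreasing $f:[0,\infty)\to[0,\infty)$,
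\[
\limsup_{t\to\infty}\frac1t\int_0^tf(\hat W_s)\,\mathrm ds\le\E f(W_\infty)\qquad\text{a.s.}
\]
\end{theorem}
The busy-period assumption holds if $\lambda\mu\P(Y_1=\infty)<1$; see \cite{BBH} and \cite[Section~5.3]{JS}.

\medskip
\pf We may assume that $f(0)=0$ and $\E f(W_\infty)<\infty$. Put $g(w,s)=\int_w^{w+s}f(z)\,\mathrm dz$, which is nondecreasing in $w$. In either system,
\begin{equation}\label{eq:level}
\int_0^tf(W_s)\,\mathrm ds+\int_0^{W_t}f(z)\,\mathrm dz=\sum_{k\le N_t}g(D_k,S_k),
\end{equation}
because the left side is constant between arrivals and has the stated jumps. The number of jobs in an uncontrolled cycle has finite mean by Wald's identity. The renewal-reward theorem and \eqref{eq:level} give constants $\alpha,\gamma$ such that, almost surely,
\[
\frac{N_t}t\to\alpha,\qquad\frac1k\sum_{i\le k}g(D_i,S_i)\to\gamma,\qquad\alpha\gamma=\E f(W_\infty).
\]

Suppose that a job has just raised the workload to $v$. The next job can have delay greater than $y\ge0$ only if a willing customer arrives before the workload falls to $y$. By the strong Markov property of the marked Poisson process, which applies because the policy is non-anticipating, the conditional probability of no such arrival is
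\[
\exp\Bigl(-\lambda\int_y^{\max(v,y)}\P(Y_1\ge w)\,\mathrm dw\Bigr).
\]
This is nonincreasing in $v$. It equals the conditional distribution function of the next delay without control, and is a lower bound for it with control. Here a job that never arrives is given delay zero.

Generate the successive delays in the two systems from common uniform variables, as in \cite{KKO}, and use common service requirements. Since $\hat D_1=D_1=0$, induction gives $\hat D_k\le D_k$ for all $k$. Therefore $\limsup_k k^{-1}\sum_{j\le k}g(\hat D_j,\hat S_j)\le\gamma$ almost surely. The different coupling \eqref{eq:count} gives $\limsup_t\hat N_t/t\le\alpha$ almost surely. Both conclusions concern the controlled system alone, so they hold together. Inserting them into the controlled version of \eqref{eq:level} completes the proof.\done

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:approx}}\label{sec:proof}

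We first run the controlled system. We then build the uncontrolled one so that it tries to replay each controlled busy period, starting slightly earlier. An attempt fails if the uncontrolled server is caught in a long service. Starting earlier makes failure less likely but weakens the comparison. We will balance the two effects conditionally on the \emph{whole} controlled path, so that long or costly busy periods are replayed as reliably as any others.

Fix $t$, condition on the environment, and discard the customers who arrive after $t$. This leaves finitely many customers and does not affect the quantities in Theorem~\ref{thm:approx}. Its inequalities can be averaged over the environment at the end. Write $\P'$ and $\E'$ for probability and expectation given, in addition, $\hat{\mathbf S}\equiv(\hat S_j)_{j\ge1}$.

\subsection{Coupling construction}

Divide the controlled jobs into \emph{blocks}, which are maximal runs of jobs served without an idle interval between them. Let $s_m$ be the time at which service of block $m$ begins. The existence of block $m$ and the value of $s_m$ are determined by the service requirements in the earlier blocks. Unless $s_m=x$, the time $s_m$ is the arrival epoch of the first job of the block.

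Let $A_1,A_2,\ldots$ be IID copies of $S$ and let $\xi$ be uniform on $(0,1)$, all independent of each other and of $\hat{\mathbf S}$. Each block $m$ receives a \emph{cutoff} $(u_m,\theta_m)$, with $u_m<s_m$ and $\theta_m\in[0,1]$. A time $b$ is \emph{early} for block $m$ if
\[
b<u_m,\qquad\text{or}\qquad b=u_m\ \text{ and }\ \xi<\theta_m .
\]
The cutoffs are \emph{admissible} if $(u_m,\theta_m)$ is determined by the service requirements in blocks $1,\ldots,m-1$ and is lexicographically nondecreasing in $m$. A time which is early for one block is then early for all later blocks.

Given admissible cutoffs, we assign $S_1,S_2,\ldots$ in order, in one stage per block. At any moment, let $k$ be the first index for which $S_k$ is unassigned. By \eqref{eq:recursion}, $b_k\in[0,\infty]$ is already known. Stage $m$ has two steps.

\step{Step 1: Advancing.}
As long as $b_k$ is early for block $m$, let $S_k$ be the next unused $A_i$ and increase $k$. Such jobs are called \emph{auxiliary}.

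\step{Step 2: Copying.}
If now $b_k\le s_m$, block $m$ is \emph{matched}, and its \emph{lag} is
\[
L_m\equiv s_m-b_k\in[0,s_m-u_m].
\]
In that case assign the service requirements of the block, in order, to $S_k,S_{k+1},\ldots$, and write $k(j)$ for the index which receives $\hat S_j$. If $b_k>s_m$, assign nothing.

\medskip
After the last stage, the remaining $S_k$ receive the unused $A_i$. Let $M_m$ be the event that block $m$ is matched. The map $j\mapsto k(j)$, defined on the jobs of matched blocks, is injective.

\subsection{Coupling validity}

\begin{lemma}\label{lem:valid}
For admissible cutoffs, the following hold.
\begin{itemize}
\item[(i)] $S_1,S_2,\ldots$ are IID copies of $S$.
\item[(ii)] If job $j$ belongs to a matched block $m$, then
\[
n_{k(j)}\le\hat n_j\qquad\text{and}\qquad\hat b_j-L_m\le b_{k(j)}\le\hat b_j .
\]
\item[(iii)] Block $m$ is unmatched if and only if an auxiliary job from stages $1,\ldots,m$ departs after $s_m$.
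\end{itemize}
\end{lemma}
\pf (i) Reveal $\xi$ first. Reveal each $A_i$ or $\hat S_j$ when it is assigned, and reveal the requirements of an unmatched block one by one at the end of its stage. The cutoff and the matching decision for a block use none of its own requirements. Whether a block continues beyond job $j$ depends only on $\hat S_1,\ldots,\hat S_j$. Thus each $S_k$ is an unrevealed variable, selected on the basis of revealed ones. Its conditional distribution given everything revealed earlier is that of $S$.

We prove (ii) and (iii) by induction on $m$. Let $j$ be the first job of block $m$, and let $k$ be the index reached at the end of Step~1. Suppose that $d_{k-1}\le s_m$. If $k=1$, then $n_{k-1}=0<\hat n_j$. If $k\ge2$, then $x\le b_{k-1}<s_m$, so $T_{\hat n_j}=s_m>T_{n_{k-1}}$, and again $n_{k-1}<\hat n_j$. By Lemma~\ref{lem:step}, $b_k\le s_m$, so the block is matched. Repeated use of that lemma gives the two upper bounds in (ii). The controlled server does not idle within a block, so for each job $j+i$ in it,
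\[
b_{k+i}\ge b_k+\hat S_j+\cdots+\hat S_{j+i-1}=\hat b_{j+i}-L_m .
\]

If instead $d_{k-1}>s_m$, then $b_k>s_m$ and the block is unmatched. Now $d_0=x\le s_m$. By the induction hypothesis, copied jobs from earlier stages depart no later than their originals, hence by time $s_m$. So $d_{k-1}>s_m$ holds exactly when some auxiliary job assigned so far departs after $s_m$.\done

\subsection{Matching probability versus lag}

Whenever $\P(S\le r)>0$, define
\[
\rho(r)\equiv\frac{\P(S>r)}{\E[S;S\le r]},
\qquad
\Gamma(r)\equiv\int_r^\infty\rho(z)\,\mathrm dz .
\]
The function $\rho$ is nonincreasing and right-continuous, and
\begin{equation}\label{eq:Gamma}
\Gamma(r)\le\frac{\E(S-r)^+}{\E[S;S\le r]}<\infty .
\end{equation}

\begin{lemma}\label{lem:key}
Let the cutoffs of blocks $1,\ldots,m$ be admissible, put $r=s_m-u_m$, and suppose that $\P(S\le r)>0$. Then
\[
\E'\bigl[\,1+\rho(r)(r-L_m)\,;\,M_m\bigr]\ge e^{-\Gamma(r)} .
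\]
\end{lemma}
\pf
\step{Step 1: A test function.}
Define
\[
\varphi(\ell)\equiv
\begin{cases}
0,&\ell<0,\\
1+\rho(r)(r-\ell),&0\le\ell\le r,\\
\exp\bigl(-\int_r^\ell\rho(z)\,\mathrm dz\bigr),&\ell>r .
\end{cases}
\]
On $[0,\infty)$ this function is absolutely continuous and nonincreasing, with infimum $e^{-\Gamma(r)}$. Its right derivative is $-\rho(r)$ on $[0,r]$ and $-\rho(\ell)\varphi(\ell)$ at $\ell\ge r$. This derivative is nondecreasing, so $\varphi$ is convex on $[0,\infty)$. Hence $\varphi(\ell-s)\ge\varphi(\ell)(1+\rho(\ell)s)$ for $\ell\ge r$ and $0<s\le\ell$. It follows that
\begin{equation}\label{eq:sub}
\E\varphi(\ell-S)\ge\varphi(\ell)\bigl(\P(S\le\ell)+\rho(\ell)\,\E[S;S\le\ell]\bigr)=\varphi(\ell),\qquad\ell\ge r .
\end{equation}

\step{Step 2: A submartingale.}
Let $\nu$ be the number of auxiliary jobs in stages $1,\ldots,m$. It is at most the number of customers. Let $\beta_i$ be the starting time of the $i$-th of these jobs, whose requirement is $A_i$. Put $Q_0=e^{-\Gamma(r)}$ and
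\[
Q_i\equiv\varphi(s_m-\beta_i-A_i)\ \text{ if }i\le\nu,\qquad Q_i\equiv Q_{i-1}\ \text{ if }i>\nu .
\]
Given $\hat{\mathbf S}$ and $\xi$, the event $\{\nu\ge i\}$ and the value of $\beta_i$ on it are determined by $A_1,\ldots,A_{i-1}$. On this event, admissibility gives $s_m-\beta_i\ge r$. Moreover $\varphi(s_m-\beta_i)\ge Q_{i-1}$. For $i=1$ this holds because $Q_0$ is the infimum of $\varphi$ on $[0,\infty)$, and for $i\ge2$ because $\beta_i\ge\beta_{i-1}+A_{i-1}$. By \eqref{eq:sub}, $(Q_i)$ is a submartingale, so $\E'Q_\nu\ge e^{-\Gamma(r)}$.

\step{Step 3: The terminal value.}
If block $m$ is unmatched, Lemma~\ref{lem:valid}(iii) gives $Q_\nu=0$. If it is matched, then either $\nu=0$ or $0\le L_m\le s_m-\beta_\nu-A_\nu$. In both cases $Q_\nu\le\varphi(L_m)=1+\rho(r)(r-L_m)$.\done

\subsection{Choice of the cutoffs}

\begin{lemma}\label{lem:cutoffs}
If $\E S^2<\infty$, there are admissible cutoffs such that, for every block $m$,
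\[
\P'(M_m)\ge1/e\qquad\text{and}\qquad\E'[L_m\mid M_m]\le c .
\]
\end{lemma}
\pf
\step{Step 1: A moment inequality.}
Since $c\ge\mu$, we have $\P(S\le c)>0$. Since $\E[S(S-c)]=0$,
\[
c\,\E(S-c)^+\le\E[S(S-c)^+]=\E[S(c-S)^+]\le c\,\E[S;S\le c].
\]
By \eqref{eq:Gamma}, $\Gamma(c)\le1$. As $\rho$ is nonincreasing, this yields
\begin{equation}\label{eq:budget}
\Gamma(r)+\rho(r)(r-c)\le1,\qquad r\ge c .
\end{equation}

\step{Step 2: Definition of the cutoff.}
Suppose that admissible cutoffs have been chosen for the blocks $i<m$, with $u_i\le s_i-c$ and $\P'(M_i)\ge1/e$. Perform stages $1,\ldots,m-1$, and then imagine making all the remaining jobs auxiliary. Let $B$ be the starting time of the auxiliary job, actual or imagined, which starts before $s_m$ and departs after $s_m$. Put $B=\infty$ if there is none. By Lemma~\ref{lem:valid}(iii), for any admissible choice $(u,\theta)$ of the next cutoff, block $m$ is unmatched exactly when $B$ is early. The probability of that event is
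\[
F(u,\theta)\equiv\P'(B<u)+\P'(B=u,\ \xi<\theta).
\]
We regard $F$ as defined for all real $u$ and all $\theta\in[0,1]$. It depends on $\hat{\mathbf S}$ only through the blocks before $m$. It is continuous in $\theta$, because $\xi$ is uniform. Set
\begin{align*}
u_m&\equiv\max\{u\le s_m-c:\ F(u,0)\le1-1/e\},\\
\theta_m&\equiv\max\{\theta\in[0,1]:\ F(u_m,\theta)\le1-1/e\}.
\end{align*}
The first maximum exists because $B\ge0$ and $F(\cdot,0)$ is left-continuous. Thus $(u_m,\theta_m)$ is the lexicographically largest pair with $u\le s_m-c$ and $F(u,\theta)\le1-1/e$. If $u_m<s_m-c$, then $F(u_m,1)=\P'(B\le u_m)\ge1-1/e$, and therefore $F(u_m,\theta_m)=1-1/e$.

\step{Step 3: Admissibility.}
Let $m\ge2$ and suppose that $B$ is early for block $m-1$. Every job with such a starting time was assigned by the end of Step~1 of stage $m-1$. The job starting at $B$ departs after $s_m>s_{m-1}$, so block $m-1$ is unmatched. Hence
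\[
F(u_{m-1},\theta_{m-1})\le1-\P'(M_{m-1})\le1-1/e .
\]
Also $u_{m-1}\le s_m-c$. By maximality, $(u_m,\theta_m)$ is lexicographically at least $(u_{m-1},\theta_{m-1})$. So the new cutoff is admissible, and $\P'(M_m)=1-F(u_m,\theta_m)\ge1/e$.

\step{Step 4: The mean lag.}
Put $r=s_m-u_m\ge c$ and $\bar L=\E'[L_m\mid M_m]$. If $r=c$, then $L_m\le c$ and we are done. Otherwise $\P'(M_m)=1/e$ exactly. Lemma~\ref{lem:key} and \eqref{eq:budget} then give
\[
1+\rho(r)(r-\bar L)\ge e^{1-\Gamma(r)}\ge2-\Gamma(r)\ge1+\rho(r)(r-c).
\]
If $\rho(r)$ were zero, $\Gamma(r)$ would be zero too, and the first inequality would read $1\ge e$. Hence $\rho(r)>0$, and $\bar L\le c$.\done

\subsection{Proof of Theorem~\ref{thm:approx}}

For later use we also consider truncated delays. For $\tau\in\{t,\infty\}$ and $k\le N_t$, put $D_k(\tau)\equiv\min(b_k,\tau)-T_{n_k}\ge0$, and define $\hat D_j(\tau)$ likewise. If job $j$ lies in a matched block $m$, Lemma~\ref{lem:valid}(ii) gives $k(j)\le N_t$ and
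\begin{equation}\label{eq:delay}
D_{k(j)}(\tau)\ge\bigl(\hat D_j(\tau)-L_m\bigr)^+ .
\end{equation}
It also gives $d_{k(j)}\ge\hat d_j-L_m$. Taking $j=\hat N_t$, we see that for the last block $m$,
\begin{equation}\label{eq:work}
W_t\ge(\hat W_t-L_m)^+\quad\text{on }M_m .
\end{equation}
If there are no blocks, then $\hat W_t=(x-t)^+\le W_t$.

\step{Part (a).}
Use the cutoffs of Lemma~\ref{lem:cutoffs}. For any $z$ determined by $\hat{\mathbf S}$, Jensen's inequality gives
\[
\E'\bigl[(z-L_m)^+;M_m\bigr]\ge\P'(M_m)\bigl(z-\E'[L_m\mid M_m]\bigr)^+\ge\frac{(z-c)^+}e .
\]
Apply this to \eqref{eq:delay}, sum over $j$ using the injectivity of $k(\cdot)$, and take expectations. By Lemma~\ref{lem:valid}(i) the constructed system has the uncontrolled distribution, so
\begin{equation}\label{eq:sum}
\E\sum_{j\le\hat N_t}\bigl(\hat D_j(\tau)-c\bigr)^+\le e\,\E\sum_{k\le N_t}D_k(\tau),\qquad\tau\in\{t,\infty\}.
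\end{equation}
The case $\tau=\infty$ is the first claim. The second follows in the same way from \eqref{eq:work}.

\step{Part (b).}
Use the admissible cutoffs $(u_m,\theta_m)=(s_m-r,0)$, for which $0\le L_m\le r$. By Lemma~\ref{lem:key} and \eqref{eq:Gamma},
\[
\P'(M_m)\ge\frac{e^{-\Gamma(r)}}{1+r\rho(r)}\ge e^{-\Gamma(r)-r\rho(r)}\ge e^{-\eta(r)} .
\]
Now \eqref{eq:work} gives $\P'(W_t>y)\ge e^{-\eta(r)}\mathbf 1\{\hat W_t>y+r\}$, and it remains to take expectations.\done

\subsection{Proof of Theorem~\ref{thm:main}}

We return to the unconditioned model, in which \eqref{eq:sum} holds for every $t$.

\step{Step 1: Clearing cost.}
The requirement $S_k$ is independent of the environment and of $S_1,\ldots,S_{k-1}$, which determine $n_k$ and $b_k$. So \eqref{eq:area} gives
\[
\E C_t=\frac{x^2}2+\mu\,\E\sum_{k\le N_t}D_k+\frac{\mu c}2\,\E N_t ,
\]
and the same identity holds with hats. By \eqref{eq:sum} and \eqref{eq:count},
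\[
\E\hat C_t\le\frac{x^2}2+e\mu\,\E\sum_{k\le N_t}D_k+\frac{3\mu c}2\,\E N_t\le3\,\E C_t .
\]

\step{Step 2: Long-run mean.}
We may assume that $\mathcal W<\infty$. Put $I_t=\int_0^t\E W_s\,\mathrm ds$ and define $\hat I_t$ likewise. Controlled job $j$ contributes at most $\hat D_j(t)\hat S_j+\hat S_j^2/2$ to the area over $[0,t]$. Using \eqref{eq:sum} with $\tau=t$, we get
\begin{equation}\label{eq:upper}
\hat I_t\le\frac{x^2}2+e\mu\,\E\sum_{k\le N_t}D_k(t)+\frac{3\mu c}2\,\E N_t .
\end{equation}
Let $K_t$ be the number of uncontrolled jobs with $b_k\le t$. The other $N_t-K_t$ jobs are still waiting at time $t$, so $\mu\E(N_t-K_t)\le\E W_t$. Of the $K_t$ started jobs, all but at most one have departed. Hence, for $a>0$ and $v_a\equiv\E[\min(S,a)^2]\le\mu c$,
\[
I_t\ge\mu\,\E\sum_{k\le N_t}D_k(t)+\frac{v_a}2\,\E K_t-\frac{a^2}2 .
\]
Since $3\mu c/v_a\ge3>e$, comparison with \eqref{eq:upper} yields
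\begin{equation}\label{eq:final}
\hat I_t\le\frac{3\mu c}{v_a}\Bigl(I_t+\frac{a^2}2\Bigr)+\frac{x^2}2+\frac{3c}2\,\E W_t .
\end{equation}
The workload falls at rate at most one, so $I_{2t}\ge\min(\E W_t,t)^2/2$. As $I_{2t}=O(t)$, it follows that $\E W_t=O(\sqrt t)$. Divide \eqref{eq:final} by $t$ and let $t\to\infty$ to obtain $\hat{\mathcal W}\le(3\mu c/v_a)\mathcal W$. Finally, $v_a\to\mu c$ as $a\to\infty$.

\step{Step 3: Sharpness.}
For the long-run mean, this is Theorem~\ref{thm:periodic} or Theorem~\ref{thm:renewal}. In those examples the workloads are bounded and regenerative, so $\E\hat C_t/\E C_t\to\hat{\mathcal W}/\mathcal W$. The constant is therefore sharp for the clearing cost as well.\done

\section{Conclusion}\label{sec:conclusion}

For a single server with impatient customers, independence between types and service requirements does not prevent admission control from backfiring in the long run, but it limits the damage. With IID service requirements of finite second moment, unseen by the dispatcher, the worst-case ratio of mean workloads is exactly three. Renewal arrivals and periodic Poisson arrivals already approach this value. In the stable homogeneous Poisson model, non-anticipating control does no long-run harm, whereas dependence between service and patience makes the ratio unbounded.

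Two questions remain open. We do not know whether the factor $e$ in Theorem~\ref{thm:approx}(a) can be lowered. We also do not know whether several servers admit a bound that is uniform in their number. Our coupling uses the fact that the controlled system is empty at each restart, which fails when only some of the servers are idle.

\begin{thebibliography}{99}

\bibitem{BBH}
Baccelli, F., Boyer, P., \& H\'ebuterne, G. (1984). Single-server queues with impatient customers. \textit{Advances in Applied Probability}, \textbf{16}, 887--905.

\bibitem{BE}
Bhattacharya, P. P., \& Ephremides, A. (1991). Stochastic monotonicity properties of multiserver queues with impatient customers. \textit{Journal of Applied Probability}, \textbf{28}, 673--682.

\bibitem{BJ}
Bodas, S. A., \& Jacobovic, R. (2024). Useful stochastic bounds in time-varying queues with service and patience times having general joint distribution. \textit{arXiv preprint arXiv:2406.12745}.

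\bibitem{Brumelle}
Brumelle, S. L. (1971). On the relation between customer and time averages in queues. \textit{Journal of Applied Probability}, \textbf{8}, 508--520.

\bibitem{GML}
Goldberg, D. A., Mukherjee, D., \& Li, Y. (2018). Large deviations analysis for the $M/H_2/n+M$ queue in the Halfin--Whitt regime. \textit{arXiv preprint arXiv:1803.01082}.

\bibitem{JS}
Jacobovic, R., \& Stiebel, D. (2026). When does admission control reduce congestion? A stochastic ordering approach. \textit{arXiv preprint arXiv:2607.29439}.

\bibitem{JD}
Jouini, O., \& Dallery, Y. (2007). Monotonicity properties for multiserver queues with reneging and finite waiting lines. \textit{Probability in the Engineering and Informational Sciences}, \textbf{21}, 335--360.

\bibitem{KKO}
Kamae, T., Krengel, U., \& O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. \textit{Annals of Probability}, \textbf{5}, 899--912.

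\bibitem{Lorden}
Lorden, G. (1970). On excess over the boundary. \textit{Annals of Mathematical Statistics}, \textbf{41}, 520--527.

\bibitem{Naor}
Naor, P. (1969). The regulation of queue size by levying tolls. \textit{Econometrica}, \textbf{37}, 15--24.

\bibitem{Sonderman}
Sonderman, D. (1979). Comparing multi-server queues with finite waiting rooms, I: Same number of servers. \textit{Advances in Applied Probability}, \textbf{11}, 439--447.

\end{thebibliography}
\end{document}
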